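# Memory bounds for exact tree projection in one and two passes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the memory used for exact projection onto wavelet trees can be reduced. The $N$ coefficients are integers of magnitude at most $U$, read in depth-first order, and the $k$-sparse answer must be held at the end. With one pass, $\Theta(k^2\log(1+N/k^2)\log U)$ bits are necessary and sufficient, provided $U\ge k^3$ and $k$ lies between suitable constant multiples of $\log N$ and $N$. With two passes, $k\,\mathrm{polylog}(NU)$ bits suffice, and further passes can save at most a polylogarithmic factor. The two-pass algorithm is deterministic and runs in time polynomial in $N$ and $U$. It rests on an explicit bottom-up pruning rule which yields an exact projection after being overruled at only $O(\log^3(kU))$ nodes.

**Index terms.** Sparse representations, wavelets, dynamic programming, streaming algorithms, lower bounds.

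## I. Introduction

The significant wavelet coefficients of a piecewise smooth signal tend to form a rooted subtree of the wavelet tree. Finding the rooted subtree with $k$ nodes and the greatest energy is known as exact tree projection, and it is a basic step in model-based compressed sensing [2]. This paper asks how much of the signal must be remembered in order to carry it out.

Earlier work has concentrated on running time. The *complexity-penalized sum of squares* (CPSS) method [4], [5] prunes the tree in one bottom-up sweep, but may miss the required sparsity. Cartis and Thompson [1], building on Bohanec and Bratko [3], gave the *exact tree projection* (ETP) algorithm, which uses $O(Nk)$ operations. On general trees the problem is subquadratically equivalent to $(\min,+)$-convolution [6], [7], for which a truly subquadratic algorithm has recently been found [8].

The two exact methods store different things, as noted in [1]. ETP keeps a table at every node and backtracks through the tables, so its memory is at least proportional to $N$. The method of [3] carries whole optimal subtrees upwards, at a cost of order $k^2$ numbers per table. By contrast, the $k$ largest Haar coefficients of a stream can be found with $O(k+\log N)$ words [9]. The usual way to avoid storing the tables of a dynamic program is recursive recomputation [10]–[12], which rereads the data at each depth of the recursion.

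In this paper we consider integer coefficients of magnitude at most $U$, read in depth-first order. We first prove that carrying whole subtrees is optimal for one pass, up to a constant factor and even among randomized algorithms. This holds for $U\ge k^3$ and for $k$ between constant multiples of $\log N$ and $N$. We then show that one more pass reduces the dependence on $k$ from quadratic to nearly linear. The first pass cannot in general identify the support. It computes instead a message of polylogarithmic length, which steers a CPSS-like sweep to the exact answer during the second pass. The running time is polynomial in $N$ and $U$, and is larger than that of ETP. We know of no earlier exact method with nearly linear memory in $k$ and a constant number of passes.

Several ingredients are borrowed. The left-to-right recursion is that of Johnson and Niemi [13]. Exchange arguments based on zero sums are standard for integer programs and knapsack problems [14], [15]. Our pruning rule uses product weights from balancing games and online prediction [16], [17]. Describing a labelling by the mistakes of an online predictor is an idea from sample compression [18], and the treatment of partial concept classes in [19] suggested that few mistakes should suffice here. The one-pass lower bound is a reduction of the familiar indexing type [20].

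## II. Motivation and preliminaries

We use the tree of [1]. It has $N=d^J$ nodes, where $d\ge2$ is fixed. The root is at level $0$ and has $d-1$ children, and each node at levels $1,\dots,J-1$ has $d$ children. Implied constants may depend on $d$, and $\log$ is to base $2$.

Let $\mathcal T_k$ be the family of $k$-node sets which contain the root and are closed under taking parents, where $2\le k\le N$. The coefficients $y_v$ are integers with $|y_v|\le U$, where $U\ge2$. The *energy* of a set $X$ of nodes is
$$e(X)=\sum_{v\in X}y_v^2 .$$
An exact tree projection is the restriction of $y$ to a set $\Gamma\in\mathcal T_k$ of maximum energy [1, Lemma 1]. If there are ties, any maximizer is accepted.

We number the nodes $1,\dots,N$ in *post-order*: the subtrees of the children of a node come from left to right, followed by the node itself. The subtree below and including $v$ is then an interval,
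$$T_v=\{s(v)+1,\dots,v\}.$$
For $d=2$, this is the order in which Haar coefficients become available as the samples of a signal arrive. A node is *pending* if it has been read and its parent has not. At most $d$ nodes per level are pending at any time.

An algorithm knows $d,J,k,U$, and each *pass* reads $y_1,\dots,y_N$ in order. Its *memory* is the largest number of bits it holds. After the last pass, $\Gamma$ and the coefficients on $\Gamma$ must be recoverable from these bits. A randomized algorithm has free access to a random string, and must succeed with probability at least $2/3$ on every input.

We need the following standard information bound.

**Lemma 1.** *Let $B_1,\dots,B_t$ be independent, with $B_i$ uniform on a set of size $q_i\ge2$. Let $\mu$ be an $M$-bit message computed from them and from an independent random string $\omega$. If each $B_i$ can be recovered from $(\mu,\omega)$ with probability at least $2/3$, then $M\ge\frac1{13}\sum_i\log q_i$.*

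*Proof.* Independence gives $M\ge I(B_1,\dots,B_t;\mu\mid\omega)\ge\sum_iI(B_i;\mu\mid\omega)$. By Fano's inequality, the $i$th term is at least
$$\log q_i-0.919-\tfrac13\log(q_i-1)\ \ge\ \tfrac1{13}\log q_i.\qquad\Box$$

A signal supported on a fixed member of $\mathcal T_k$ is its own projection. Taking its coefficients uniformly from $\{1,\dots,U\}$ shows that, with any number of passes, the memory is
$$\Omega(k\log U).\tag{1}$$

The reading order matters. ETP visits the tree level by level, and in that order a few passes cannot achieve small memory.

**Proposition 2.** *Let $J\ge4$ and $J<k\le N/d^2$. If the levels are delivered one after another, every $p$-pass algorithm needs $\Omega(N/p)$ bits, even for coefficients in $\{0,1\}$.*

*Proof.* Deciding whether two parties' strings $\alpha,\beta\in\{0,1\}^t$ have a common $1$ requires $\Omega(t)$ bits of randomized communication [21]. Fix a node $w$ at level $1$, and index the strings by the $t=d^{J-4}$ nodes $x$ at level $J-2$ in the subtree of its first child. Put $\alpha_x$ on the first child of $x$, and $\beta_x$ on the first child of that child. Put ones on a subtree of $k-J-1$ nodes rooted at the last child of $w$, and zeros elsewhere.

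A common $1$ gives a member of $\mathcal T_k$ with energy $k-J+1$. Conversely, a tree with at least this energy has at most $J-1$ zeros and contains two ones from $\alpha,\beta$. The path from the root to one node $x$ uses up all its zeros, so $\alpha_x=\beta_x=1$. The parties can simulate $p$ passes by handing over the memory at most $2p$ times. $\Box$

From now on the coefficients are read in post-order.

## III. A tight bound for one pass

We plant many independent blocks in the first part of the signal, in such a way that the remainder can force any one of them into the projection.

**Theorem 3.** *Let $J\ge4$, $2J\le k\le N/d^2$ and $U\ge k^3$. Every one-pass algorithm for exact tree projection, deterministic or randomized, needs*
$$\Omega\big(k^2\log(1+N/k^2)\log U\big)\tag{2}$$
*bits, and a deterministic algorithm attains this bound. Finding only the support in one pass needs $\Omega(k^2\log(1+N/k^2))$ bits.*

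*Proof.* Let $g\ge0$ be the largest integer with $d^g\le k/8$ and $2g+4\le J$. Set
$$K=d^g,\qquad r=J-2g-3\ge1,\qquad \Delta=\lfloor U/(2k^2)\rfloor .$$
Fix a node $w$ at level $1$. Let $u_1$ be its first child, and let $u_{j+1}$ be the last child of $u_j$. For $1\le j\le r$, let $a_j$ be the first child of $u_j$. The $K$ nodes lying exactly $g$ levels below $a_j$ are called *gates*, and are labelled $(j,1),\dots,(j,K)$.

*The blocks.* The block $B_{j,i}$ contains all proper descendants of gate $(j,i)$ within $g$ levels of it. Their number is $b=d+\dots+d^g\le2K$, with $b=0$ if $g=0$. The block also contains one uniformly random child of each of the first $i$ nodes lying exactly $g$ levels below the gate. These children exist, since their level is $j+2g+3\le J$. Thus $|B_{j,i}|=b+i$.

Each node of $B_{j,i}$ receives the coefficient
$$U-(r-j+i)\Delta-x,\qquad x\text{ uniform in }\{0,\dots,\Delta-1\}.\tag{3}$$
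All random choices are independent.

*The query.* To select $(j,i)$, give the value $U$ to the root, to $w$, to $u_1,\dots,u_j$, and to a subtree rooted at the last child of $w$ having
$$k-(j+2)-(g+1)-(b+i)$$
nodes. This number is positive, because $j+g+3\le J\le k/2$ and $b+i\le3k/8$. There is room for such a subtree, because $k\le d^{J-2}$. Let $D$ be the set of nodes of value $U$. All nodes outside $D$ and the blocks receive zero.

Let $\Gamma$ consist of $D$, the path from $a_j$ to gate $(j,i)$, and $B_{j,i}$. Then $\Gamma\in\mathcal T_k$, and $\Gamma$ has exactly $g+1$ zeros. We claim that it is the only optimal tree.

Since $r+K\le k$, every nonzero coefficient exceeds $U(1-\frac1{2k})$. Its square therefore lies in $(U^2(1-\frac1k),U^2]$. Hence, of two sets of $k$ nodes, one with fewer zeros has greater energy. An optimal tree $\Gamma'$ thus has at most $g+1$ zeros and at least $|D|+b+i$ nonzero nodes, so it meets some block $B_{j',i'}$.

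The path from $a_{j'}$ to gate $(j',i')$ uses up all the permitted zeros. So $\Gamma'$ meets no other block. Also $j'\le j$, since otherwise $u_{j'}$ would be a further zero. Counting nonzero nodes gives $i'\ge i$. If $(j',i')\ne(j,i)$, then (3) makes every coefficient in $B_{j',i'}$ smaller than every nonzero coefficient in $\Gamma$, and so $e(\Gamma')<e(\Gamma)$. Therefore $(j',i')=(j,i)$ and $\Gamma'=\Gamma$.

*The lower bound.* The stream up to node $a_r$ does not depend on the query, and the rest of the stream does not depend on the blocks. The memory just after $a_r$ therefore allows any chosen block, with its coefficients, to be recovered with probability at least $2/3$. Block $(j,i)$ is uniform over $d^i\Delta^{b+i}$ possibilities. By Lemma 1, the memory is at least
$$\tfrac1{26}\,rK^2\log(d\Delta).$$
If only the support is required, we apply Lemma 1 to the $d^i$ possible shapes and obtain $\frac1{26}rK^2\log d$.

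Since $U\ge k^3$ and $k\ge8$, we have $\log(d\Delta)=\Omega(\log U)$. By the maximality of $g$, either $K>k/(8d)$ or $2g\ge J-5$. In the first case we use $r\ge\max\{1,\log_d(N/k^2)-3\}$. In the second we use $K^2\ge N/d^5$ and $k^2\ln(1+N/k^2)\le N$. Both cases give $rK^2=\Omega(k^2\log(1+N/k^2))$.

*The upper bound.* For each pending node $u$ with $|T_u|\le k^2$, store all the coefficients in $T_u$. For every other pending node, store an optimal subtree rooted at $u$ of each size up to $k$, as in [3]. The shape of each subtree takes $O(k)$ bits and its coefficients take $O(k\log U)$ bits. So $u$ costs $O(\min\{|T_u|,k^2\}\log U)$ bits.

Within the same order of memory, exhaustive search produces the data of a parent from that of its children, and finally the answer from the data of the root. Subtree sizes grow geometrically from level to level, so summing over the pending nodes gives the order in (2). $\Box$

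## IV. The two-pass algorithm

Evenly spaced checkpoints do not lead to nearly linear memory. With $c$ checkpoints per table entry, a first pass holds about $kc$ numbers per level and a second about $(k/c)^2$, and these balance at $k^{4/3}$. We instead describe each table entry by the nodes at which it disagrees with a pruning rule. The rule changes whenever it is overruled.

Let $L$ be the least positive integer such that, with $m=256L^3$ and $n=2^L$,
$$n>3m^2k^2U^2.\tag{4}$$
Then $L=O(\log(kU))$ and $n=O(m^2k^2U^2)$. We pack the size and energy of a set into one integer,
$$z(X)=|X|+2mk\,e(X).$$
Fix a function $\sigma:\mathbb Z_n\to[-1,1]$ satisfying
$$\sigma(-t)=-\sigma(t),\qquad|\sigma(t)-\sin(2\pi t/n)|\le1/m .$$
To obtain one, compute the sine to $O(\log m)$ binary places for $0<t<n/2$, set $\sigma(0)=\sigma(n/2)=0$, and extend by oddness. Let $\eta=1/(32L)$. For a list $Z=(z_1,\dots,z_h)$ of integers, define
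$$\varphi_Z(x)=\sum_{\theta\in\mathbb Z_n}\sigma(\theta x)\prod_{j=1}^h\big(1+\eta\,\sigma(\theta z_j)\big).\tag{5}$$
This is an odd function of $x$.

CPSS keeps a branch when its energy exceeds a fixed multiple of its size. Algorithm 1 replaces that test with the sign of (5), and takes a set $H$ of nodes at which the test is overruled.

**Algorithm 1. Corrected pruning.**
**Inputs:** $y$, $k$ and a set $H$ of nodes.

Start with the empty list $Z$. For $v=1,\dots,N$, perform the following, called *step $v$*.

1. Let $C_v$ consist of $v$ and the sets $R_u$ of its children $u$.
2. If $H$ contains a proper descendant of $v$, set $R_v=C_v$ and end the step.
3. If $|C_v|\le k$ and $\varphi_Z(z(C_v))\le0$, set $P_v=C_v$. Otherwise set $P_v=\emptyset$.
4. If $v\notin H$, set $R_v=P_v$. If $v\in H$, set $R_v=C_v\setminus P_v$ and append $z(P_v)-z(R_v)$ to $Z$.

**Output:** $R_N$ and its coefficients.

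We say that the rule *proposes* to keep $v$ if $P_v=C_v$, and to discard $v$ if $P_v=\emptyset$. Write $[t]=\{1,\dots,t\}$. Steps $1,\dots,t$ depend only on $y_1,\dots,y_t$ and $H\cap[t]$.

To find $H$, we work with partial solutions. Given $X\subseteq[t]$, call a node $v\le t$ *exposed* if it is the root, or its parent lies in $X$, or its parent is greater than $t$. Call $X$ a *$t$-forest* if all its nodes are exposed. The $N$-forests of size $k$ are exactly the members of $\mathcal T_k$. If a $t$-forest omits a node $v\le t$, it omits all of $T_v$.

Let $X$ be a $t$-forest with at most $k$ nodes. Its *code* $H_t(X)$ is built while running steps $1,\dots,t$. We put $v$ into the code exactly when all of the following hold:

- $v$ is exposed;
- no proper descendant of $v$ is in the code;
- the proposal is wrong, meaning that it keeps $v\notin X$ or discards $v\in X$.

By the second condition, the subtrees $T_v$ with $v\in H_t(X)$ are disjoint.

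**Lemma 4.** *With $H=H_t(X)$, Algorithm 1 gives $R_v=X\cap T_v$ for every exposed $v\le t$. In particular, different $t$-forests have different codes.*

*Proof.* We use induction on $v$. If $v\in X$, its children are exposed, so $C_v=X\cap T_v$. Line 2 or the definition of the code then gives $R_v=C_v$. If $v\notin X$, no proper descendant of $v$ is exposed, so none is in $H$, and the definition of the code gives $R_v=\emptyset$. Finally, $X$ is the union of the sets $R_v$ over the nodes $v\le t$ with no parent in $[t]$. $\Box$

Ties must be broken in favour of the rule. Write $H'\prec H$ if the smallest node lying in exactly one of the two sets lies in $H$. This is a total order. For $0\le l\le\min(t,k)$, consider the $t$-forests of size $l$ with maximum energy, and let $X(t,l)$ be the one whose code is least under $\prec$.

**Lemma 5.** *For $v\ge1$, the forest $X(v,l)$ is either $X(s(v),l)$ or $X(v-1,l-1)\cup\{v\}$. The code of each candidate, as a $v$-forest, is the code of the earlier forest with $v$ possibly added.*

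*Proof.* The $v$-forests omitting $v$ are exactly the $s(v)$-forests. The nodes of $[s(v)]$ have the same exposure in both views, and no proper descendant of $v$ is exposed. The $v$-forests containing $v$ are exactly the $(v-1)$-forests with $v$ added, and the nodes of $[v-1]$ have the same exposure in both views. In either case, the code can change only by gaining $v$.

Each extension preserves the order of energies. It also preserves the order of codes, because by Lemma 4 two different earlier forests have codes which differ before $v$. So the best extension of each kind comes from the best earlier forest. $\Box$

The *record* $(t,l)$ holds the energy and the code $H$ of $X(t,l)$, together with a running copy of Algorithm 1 for this $H$. The copy stores $Z$, and stores only the size and energy of $R_u$ for each pending node $u$. This is enough to perform further steps.

**Algorithm 2. Two-pass exact tree projection.**
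**Inputs:** $y$ and $k$.

**First pass.** Create record $(0,0)$ with energy zero and empty code. For $v=1,\dots,N$:

1. For $l=0,\dots,\min(v,k)$:
   - Copy record $(s(v),l)$, if it exists, and perform step $v$ so that $R_v=\emptyset$.
   - Copy record $(v-1,l-1)$, if it exists, perform step $v$ so that $R_v=C_v$, and add $y_v^2$ to its energy.
   - In each copy, $v$ is added to $H$ exactly when a proposal has to be overruled.
   - Let record $(v,l)$ be the copy of greater energy, with ties going to the lesser code.
2. Delete all records $(t,l)$ with $t<v$, except those for which $t=s(u)$ for a proper ancestor $u$ of $v$.
3. In the remaining records with $t<v$, perform step $v$ with $H$ unchanged.

**Second pass.** Run Algorithm 1 with the code in record $(N,k)$, storing $R_u$ and its coefficients for each pending node $u$.

**Output:** $R_N$ and its coefficients.

## V. Complexity analysis

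It remains to show that the codes are short. We first prove that a list on which the rule is repeatedly overruled must contain a zero sum.

**Lemma 6.** *Let $z_1,\dots,z_m$ be integers such that $\varphi_{(z_1,\dots,z_{h-1})}(z_h)\le0$ for $1\le h\le m$. Then some nonempty subsequence sums to $0$ modulo $n$.*

*Proof.* The sum $\sum_\theta\prod_{j\le h}(1+\eta\sigma(\theta z_j))$ equals $n$ when $h=0$. By (5) and the hypothesis, it does not increase with $h$. All its terms are positive, so each is at most $n$. Since $\ln(1+x)\ge x-x^2$ for $|x|\le\frac12$, every $\theta$ satisfies
$$\eta\sum_{j=1}^m\sigma(\theta z_j)-\eta^2\sum_{j=1}^m\sigma(\theta z_j)^2\le\ln n\le L.\tag{6}$$
Put $\alpha_j=2\pi\theta z_j/n$, and define
$$S(\theta)=\sum_j\sin\alpha_j,\qquad W(\theta)=\sum_j(1-\cos\alpha_j).$$
The first sum in (6) is at least $S-1$. The second is at most $2W+2$, because $\sin^2\alpha\le2(1-\cos\alpha)$. Applying (6) to both $\theta$ and $-\theta$ gives
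$$|S(\theta)|\le L/\eta+2\eta W(\theta)+2.\tag{7}$$

Now select each index independently with probability $q=1/(128L^2)$. The probability that the selected terms sum to $0$ modulo $n$ is
$$\frac1n\sum_\theta f(\theta),\qquad\text{where}\quad f(\theta)=\prod_j\big(1+q(e^{\mathrm i\alpha_j}-1)\big).\tag{8}$$
We have $|\ln(1+\zeta)-\zeta|\le|\zeta|^2$ for complex $|\zeta|\le\frac12$, and $|e^{\mathrm i\alpha}-1|^2=2(1-\cos\alpha)$. Therefore
$$f(\theta)=\exp(-qW+\mathrm iqS+E),\qquad|E|\le2q^2W .$$

If $qW\ge4L$, then $|f(\theta)|\le e^{-qW/2}\le n^{-2}$. If $qW<4L$, then by (7) the imaginary part of the exponent has magnitude at most
$$\frac{qL}{\eta}+8\eta L+2q+8qL\le\frac14+\frac14+\frac1{64}+\frac1{16}<\frac\pi2,$$
so $f(\theta)$ has positive real part. Since $f(0)=1$, the probability (8) is at least $(1-1/n)/n\ge1/(2n)$.

The empty selection has probability $(1-q)^m\le e^{-2L}<1/(2n)$. Some nonempty selection must therefore sum to zero. $\Box$

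**Theorem 7.** *The code of every $X(t,l)$ has fewer than $m$ nodes. In particular, for every integer signal with $|y_v|\le U$, there is a set $H$ of $O(\log^3(kU))$ nodes for which Algorithm 1 returns an exact tree projection.*

*Proof.* Let $X=X(t,l)$ and $H=H_t(X)$, and suppose that $|H|\ge m$. The sets $C_v,P_v,R_v$ below refer to the run with this $H$.

Consider a node $v\in H$, and let $Z$ be the list just before step $v$.

- If $v\notin X$, the proposal was to keep $v$. So $|C_v|\le k$ and $\varphi_Z(z(C_v))\le0$, and the number appended is $z(C_v)$.
- If $v\in X$, then $C_v\subseteq X$ by Lemma 4, so again $|C_v|\le k$. The proposal was to discard $v$, so $\varphi_Z(z(C_v))>0$, and the number appended is $-z(C_v)$.

As $\varphi_Z$ is odd, Lemma 6 applies to the first $m$ numbers appended. It gives a nonempty $A\subseteq H$ with $|A|\le m$ and
$$\sum_{a\in A}\big(z(P_a)-z(R_a)\big)\equiv0\pmod n .$$
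Each term has magnitude at most $3mk^2U^2$, so by (4) the sum is zero as an integer. Consequently $\sum_{a\in A}(|P_a|-|R_a|)$ is a multiple of $2mk$. Its magnitude is at most $mk$, so it vanishes, and we obtain
$$\sum_{a\in A}|P_a|=\sum_{a\in A}|R_a|,\qquad\sum_{a\in A}e(P_a)=\sum_{a\in A}e(R_a).\tag{9}$$

Form $X'$ from $X$ by replacing $R_a=X\cap T_a$ with $P_a$ for every $a\in A$. The nodes $a$ are exposed, their subtrees are disjoint, and each $P_a$ is empty or a subtree rooted at $a$. So $X'$ is a $t$-forest. By (9), it has the same size and energy as $X$.

Let $a$ now be the smallest node of $A$, and let $H'=H_t(X')$. We show that
$$H'\cap[a]=H\cap[a-1].\tag{10}$$
Compare the constructions of the two codes node by node. For as long as the codes agree, so do the proposals.

A node $v\le s(a)$ lies outside all the altered subtrees, and so does its parent. Its membership and its exposure are thus the same for $X$ and $X'$, and the codes agree on $[s(a)]$.

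Within $T_a$, the code $H$ contains only $a$. If $P_a=\emptyset$, no proper descendant of $a$ is exposed for $X'$, and the proposal at $a$ is right for $X'$. If $P_a=C_a$, then $X'\cap T_a$ was assembled entirely by following proposals, so the proposal is right at every node of $T_a$ that is exposed for $X'$. In both cases $H'$ contains no node of $T_a$, which proves (10).

Since $a\in H$, it follows that $H'\prec H$. This contradicts the choice of $X(t,l)$. The last assertion of the theorem follows by applying Lemma 4 to $X(N,k)$. $\Box$

**Theorem 8.** *For $2\le k\le N$ and integer coefficients of magnitude at most $U$, read in post-order, Algorithm 2 computes an exact tree projection in two passes. It uses*
$$O\big(k\log N\,(\log N+\log^3(kU))\log(NU)\big)$$
*bits of memory and $Nk^3U^2\,\mathrm{polylog}(NU)$ time.*

*Proof.* When node $v$ is read, the records for $v-1$ and $s(v)$ are present and have performed steps $1,\dots,v-1$. Indeed, $v$ is a proper ancestor of every node strictly between $s(v)$ and $v$, so the records for $s(v)$ have not been deleted. By Lemma 5 and induction, each new record describes $X(v,l)$. By Lemma 4, the second pass returns $X(N,k)$, which is optimal in $\mathcal T_k$.

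The first pass holds $O(kJ)$ records. By Theorem 7, each has at most $m$ code nodes and $m$ list entries, in addition to $O(J)$ sizes and energies. Each of these numbers takes $O(\log(NU))$ bits, so the total is $O(kJ(m+J)\log(NU))$. The sum (5) is evaluated exactly, one $\theta$ at a time, in a further $O(m\log m)$ bits.

In the second pass, every stored set $R_u$ has at most $k$ nodes. This is clear if $R_u=P_u$. Otherwise $u$ is in $H$ or is an ancestor of a node of $H$, so $u$ is exposed and $R_u\subseteq X(N,k)$. The second pass therefore takes $O((kJ+m)\log(NU))$ bits.

The running time is dominated by $O(NkJ)$ steps of Algorithm 1. Each costs $n\,\mathrm{polylog}(NU)$, and $n=O(m^2k^2U^2)$. $\Box$

When $U$ is polynomial in $N$, the memory is $O(k\log^5N)$ bits and the time is polynomial in $N$. By (1), further passes can improve the memory by at most a polylogarithmic factor.

For example, take $k=\lfloor\sqrt N\rfloor$ and $U=N^2$. By Theorem 3, one pass needs $\Theta(N\log N)$ bits, which is the cost of storing the whole signal, and the support alone needs $\Omega(N)$ bits. Two passes need only $O(\sqrt N\log^5N)$ bits.

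## VI. Conclusion

For integer coefficients read in post-order, we have determined the memory needed for exact tree projection. The bound is tight up to a constant factor for one pass, in the range of Theorem 3, and up to a polylogarithmic factor for two or more passes. The proof of Theorem 7 makes no use of the shape of the tree, so that theorem holds for every rooted tree.

The two-pass algorithm has large constants, and its running time grows polynomially with $U$, so we do not propose it as a practical replacement for ETP. It remains open whether two passes and nearly linear memory in $k$ can be combined with the $O(Nk)$ running time of [1].
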